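# The possible limiting spectral measures of rearranged checkerboard matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized checkerboard matrix has independent entries apart from a periodic set of frozen ones. Chen, Lin, Miller and Yu showed that the frozen entries can place the few eigenvalues of order $N$ (the blips) anywhere, while the others (the bulk) always follow a semicircle. We determine how far the bulk can be prescribed as well, if the entries may be permuted within each block of the pattern.

Take any pattern of fixed period, with an arbitrary entry law of finite variance in each block. We show that the possible weak limits of the bulk are exactly the limits of spectral measures of real symmetric block matrices whose diagonal blocks are traceless and whose block norms respect the variances. The answer therefore depends on the entry laws only through their variances. The rearranged matrices can be taken quasirandom in each block, and the blips then move by $o(N)$. This also determines which pairs of a graphon and a bulk arise from sequences of graphs.

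For the $k$-checkerboard pattern the conditions are explicit: mean zero, second moment at most $1-1/k$, and Horn's inequalities for $k$ isospectral matrices with sum zero. For general patterns, with the period part of the input, it is undecidable whether a given measure with two atoms occurs.

**Contents.** 1. Introduction. 2. The Bulk Spectral Measure and the Blips. 3. Constructing a Prescribed Bulk. 4. The Checkerboard Pattern. 5. General Patterns. Appendices A–C.

## 1. Introduction

### 1.1. Background

Random matrices entered statistics with Wishart [Wis] and physics with Wigner [Wig], and they now model spectra throughout mathematics and physics. For a real symmetric $N\times N$ matrix $A_N$, let
$$\nu_{A_N}=\frac1N\sum_{\lambda\text{ an eigenvalue of }A_N}\delta_{\lambda/\sqrt N}.$$
If the entries on and above the diagonal are i.i.d. with mean $0$ and variance $1$, then $\nu_{A_N}$ converges to a semicircle, whatever their law. Added structure can change the limit, as it does for Toeplitz matrices [BDJ], block circulant matrices [KKM] and matrices with a variance profile [Zh]. In each case one starts from an ensemble and computes its spectrum.

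This paper continues the work of Burkhardt et al. [B+] and of Chen, Lin, Miller and Yu [CLMY], which leads in the opposite direction.

**Definition 1.1** ([CLMY]). Let $W=(w_1,\dots,w_k)\in\mathbb R^k$. A **$(k,W)$-checkerboard matrix** is a symmetric matrix $(m_{ij})$ with $m_{ij}=w_u$ when $i\equiv j\equiv u\pmod k$. Its other entries above the diagonal are i.i.d. with mean $0$, variance $1$ and finite higher moments.

Each nonzero $w_u$ produces an eigenvalue near $Nw_u/k$. These eigenvalues form the **blips**, and the rest form the **bulk**. The point made in [CLMY] is that the blips can be placed at will in a matrix that is mixed, and not merely in a direct sum. Only $k$ of the $N$ eigenvalues are controlled, however. The bulk is always the semicircle of radius $2\sqrt{1-1/k}$, and this cannot change while the entries are independent. We keep the entries and the pattern, give up independence, and ask which bulks a mixed matrix can have.

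The closest earlier results concern entries $\pm1$ and very special spectra. Dong and Rudelson [DR] found sign matrices of every order with bounded condition number, and Alexeev, Jasper and Mixon [AJM] made the condition number tend to $1$. Ultraflat Littlewood polynomials [OAI] give circulant examples. Equiangular tight frames [GS, FMT] give symmetric sign matrices with two eigenvalues, in particular proportions. For the checkerboard pattern, Nikiforov [Ni] constructed $k$-partite graphs with a flat bulk when $k$ is the order of a symmetric conference matrix. We know of no earlier description of all possible bulks in the presence of a pattern of frozen entries.

### 1.2. Patterns and Rearrangements

We allow every block its own law. The **class** of an index is its residue modulo $k$, and the **block** $(u,v)$ consists of the rows of class $u$ and the columns of class $v$. We write $W_2$ for the quadratic Wasserstein distance.

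**Definition 1.2.** A **pattern** is a symmetric $k\times k$ array $\rho=(\rho_{uv})$ of probability measures on $\mathbb R$, with means $w_{uv}$ and finite variances $s_{uv}$. We put $S=(s_{uv})$. A sequence $\{A_N\}_{N\in\mathbb N}$ of real symmetric matrices **has pattern $\rho$** if, for all $u,v$, the empirical law of the entries of block $(u,v)$ converges to $\rho_{uv}$ in $W_2$.

For example, by the law of large numbers, the corners of an infinite $(3,(2,3,5))$-checkerboard matrix with entry law $\rho_0$ almost surely have pattern
$$\begin{pmatrix}\delta_2&\rho_0&\rho_0\\ \rho_0&\delta_3&\rho_0\\ \rho_0&\rho_0&\delta_5\end{pmatrix}.$$
Stochastic block models have patterns made of Bernoulli laws.

**Definition 1.3.** A **rearrangement** of $A_N$ is a symmetric matrix with the same diagonal, obtained by permuting, for each unordered pair of classes, the entries above the diagonal that join those classes. A sequence of matrices $(m_{ij})$ with pattern $\rho$ is **mixed** if, for every Lipschitz function $\varphi$ and all $u,v$,
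$$\Big\|\Big(\varphi(m_{ij})-\int\varphi\,d\rho_{uv}\Big)_{i\equiv u,\ j\equiv v}\Big\|_{\rm op}=o(N).$$

Being mixed is the usual notion of quasirandomness. Every submatrix of a block with sides of order $N$ has, in the limit, the entry law of the whole block.

### 1.3. Results

For a Hermitian matrix $B$, let $\mu_B$ be the uniform measure on its eigenvalues, with no rescaling. We write $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1.4.** An **$S$-model** is a real symmetric matrix $B$ made of $k\times k$ blocks $B_{uv}$ of some common size $n\times n$, such that
$$\operatorname{Tr}B_{uu}=0,\qquad \|B_{uv}\|_F^2\le \frac{n\,s_{uv}}{k}\qquad\text{for all }u,v.\tag{1.1}$$
Let $\mathcal M(S)$ be the weak closure of $\{\mu_B: B\text{ an }S\text{-model}\}$.

Nothing is required of the individual entries of a model. Our main theorem says that prescribing them costs nothing.

**Theorem 1.5.** *Fix $k$, let $\{A_N\}$ have pattern $\rho$, and let $\mu$ be a probability measure on $\mathbb R$. The following are equivalent.*

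(a) *$\mu\in\mathcal M(S)$.*

(b) *There are rearrangements $A_N'$ of $A_N$ with $\nu_{A_N'}\to\mu$ weakly.*

(c) *There is a mixed sequence of rearrangements $A_N'$ of $A_N$ with $\nu_{A_N'}\to\mu$ weakly.*

*In* (c), *the ordered eigenvalues of $A_N'/N$ are uniformly within $o(1)$ of the ordered list formed by the eigenvalues of $(w_{uv}/k)$ and $N-k$ zeros.*

The semicircle law says that the typical bulk forgets the entry law. Theorem 1.5 says that the set of all possible bulks does too. When $k=1$, diagonal models show that $\mathcal M(S)$ consists of all centered measures of variance at most $s_{11}$.

For graphs, the theorem describes how the spectrum at scale $\sqrt N$ is constrained by the graph limit [Lo].

**Corollary 1.6.** *Let $U$ be a graphon, let $U_k$ be the matrix of its averages over the $k\times k$ grid, and let $S_k=U_k(1-U_k)$ entrywise. There are simple graphs $G_N$ on $N$ vertices that converge to $U$, and whose adjacency matrices satisfy $\nu_{A_N}\to\mu$ weakly, if and only if $\mu\in\mathcal M(S_k)$ for every $k$.*

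Frozen entries create obstructions, and for the checkerboard pattern we find all of them.

**Definition 1.7.** To $I=\{i_1<\dots<i_r\}\subset\{1,\dots,n\}$ attach the partition $\kappa(I)=(n-r+t-i_t)_{t=1}^r$. A tuple $(I_1,\dots,I_k)$ of $r$-element subsets is a **Horn tuple** of order $n$ if the product of the Schur functions of $\kappa(I_1),\dots,\kappa(I_k)$ contains a Schur function whose partition fits in an $r\times(n-r)$ box.

Let $q_\mu$ be the nonincreasing function on $(0,1)$ with law $\mu$. Call $\mu$ **$k$-attainable** if it satisfies the conditions of Theorem 1.5 for the pattern of a $(k,W)$-checkerboard matrix. By that theorem, this depends on neither $W$ nor the entry law.

**Theorem 1.8.** *Let $k\ge2$. A probability measure $\mu$ is $k$-attainable if and only if $\int x^2d\mu\le 1-1/k$, $\int x\,d\mu=0$, and*
$$\sum_{j=1}^k\ \sum_{i\in I_j}\ \int_{(i-1)/n}^{i/n}q_\mu(t)\,dt\ \le\ 0\tag{1.2}$$
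*for every $n$ and every Horn tuple $(I_1,\dots,I_k)$ of order $n$.*

The tuples $(\{1\},\{n\},\dots,\{n\})$ give Hoffman's bound $\sup\operatorname{supp}\mu\le(k-1)\,|\inf\operatorname{supp}\mu|$. The full system is much more delicate. Let $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $k\ge4$, let $O_k$ be the union of the forward orbits of $0$ and $1$ under $x\mapsto1+1/(k-1-x)$, and put
$$\Sigma_k=O_k\ \cup\ \Big[\tfrac{k-\sqrt{k^2-4k}}2,\ \tfrac{k+\sqrt{k^2-4k}}2\Big]\ \cup\ (k-O_k).$$

**Corollary 1.9.** *Let $k\ge2$, and let $\mu$ be centered with variance at most $1-1/k$.*

1. *If $\mu$ is symmetric, it is $k$-attainable.*
2. *If $\mu$ consists of two atoms, of masses $r$ and $1-r$, it is $k$-attainable if and only if $kr\in\Sigma_k$.*

Thus for $k=3$ the possible masses are $\frac13,\frac12,\frac23$. For $k=4$ they are $\frac12$ and $\frac12\pm\frac1{2m}$ with $m\ge2$. A continuous range first appears at $k=5$.

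Part (1), rescaled to Bernoulli$(1/2)$ entries, gives $k$-partite graphs with
$$\sum|\lambda|\ge\big(\tfrac12-o(1)\big)\sqrt{1-1/k}\;N^{3/2}.$$
So the upper bound of [Ni] is asymptotically sharp for every $k$.

No effective criterion can cover all patterns.

**Theorem 1.10.** *There is no algorithm which, given $k$, a symmetric $k\times k$ matrix $S$ of zeros and ones, and a probability measure $\mu$ with two rational atoms of rational mass, decides whether $\mu\in\mathcal M(S)$.*

**Remark 1.11.** We control the weak limit of the bulk, and the blips to first order. The rearranged matrices may have $o(N)$ eigenvalues at intermediate scales. We do not claim that the hollow GOE fluctuations of the blips found in [B+, CLMY] survive.

In §2 we prove the necessity half of Theorem 1.5 and locate the blips. The construction, which is the main part of the paper, is in §3. We treat the checkerboard pattern in §4, and graph limits and undecidability in §5. Three lemmas used in §3 are proved in the appendices.

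## 2. The Bulk Spectral Measure and the Blips

Let $d_{BL}$ be the bounded Lipschitz distance, which metrizes weak convergence. We use two standard facts about $n\times n$ Hermitian matrices. The Hoffman–Wielandt inequality gives $W_2(\mu_B,\mu_{B'})\le n^{-1/2}\|B-B'\|_F$. By interlacing, a perturbation of rank $k$, or the deletion of $k$ rows and columns, changes the distribution function of $\mu_B$ by $O(k/n)$.

Let $Z_N$ be the matrix equal to $w_{uv}$ on block $(u,v)$. It has rank at most $k$. Let $\rho^\circ_{uv}$ be $\rho_{uv}$ translated to have mean zero.

Convergence in $W_2$ makes the squares of the entries uniformly integrable. So in a sequence with a pattern, any $o(N^2)$ entries have sum of squares $o(N^2)$. This applies in particular to the diagonal.

### 2.1. Bulk Measure

**Lemma 2.1.** *If $\{A_N\}$ has pattern $\rho$ and $\nu_{A_N}\to\mu$ weakly, then $\mu\in\mathcal M(S)$.*

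*Proof.* Take $N=kn$ and $B=(A_N-Z_N)/\sqrt N$. Then $\mu_B\to\mu$ and $\|B_{uv}\|_F^2=n(s_{uv}/k+o(1))$. The remark on the diagonal and Cauchy–Schwarz give $\operatorname{Tr}B_{uu}=o(n)$. Subtract a scalar matrix from each diagonal block to make it traceless, and then shrink each block that violates (1.1) until equality holds. The result is an $S$-model at Frobenius distance $o(\sqrt n)$ from $B$. $\square$

Rearranging preserves the pattern, so (b) implies (a) in Theorem 1.5. Clearly (c) implies (b).

### 2.2. Split Behavior

If $\{A_N'\}$ is mixed, the choice $\varphi(x)=x$ gives $\|A_N'-Z_N\|_{\rm op}=o(N)$. The matrix $Z_N/N$ acts as $(w_{uv}/k)+O(1/N)$ on the span of the normalized indicators of the classes, and vanishes on the orthogonal complement. Weyl's inequality now gives the last assertion of Theorem 1.5.

## 3. Constructing a Prescribed Bulk

In this section we prove that (a) implies (c). First we reduce to an approximate statement about one model. Then we build a sparse matrix whose entries are trigonometric polynomials with the required laws, and whose Fourier coefficient at each frequency used looks like the model. Finally we pack copies of this sparse matrix into a dense one.

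**Proposition 3.1.** *Let $B$ be an $S$-model and $0<\epsilon<1/10$. For all large $N$ there is a real symmetric $N\times N$ matrix $Y=(y_{ij})$ such that, for all $u,v$:*

1. *the empirical law of block $(u,v)$ is within $O(\sqrt\epsilon)$ of $\rho^\circ_{uv}$ in $W_2$;*
2. *for every $1$-Lipschitz $\varphi$, the matrix $\big(\varphi(y_{ij})-\int\varphi\,d\rho_{uv}^\circ\big)_{i\equiv u,\,j\equiv v}$ has operator norm $O(\sqrt\epsilon)N$;*
3. *$d_{BL}(\nu_Y,\mu_B)=O(\epsilon)$.*

*The implied constants depend only on $S$.*

*Proof that* (a) *implies* (c). Apply Proposition 3.1 to models with $\mu_B\to\mu$ and with $\epsilon\to0$, changing $B$ and $\epsilon$ slowly as $N$ grows. This gives a mixed sequence $Z_N+Y_N$ with pattern $\rho$ and limiting measure $\mu$.

For each pair of classes, sort the entries of $A_N$ above the diagonal and place them in the same order as those of $Z_N+Y_N$. The two lists have the same limit in $W_2$. So the resulting rearrangement satisfies $\|A_N'-Z_N-Y_N\|_F=o(N)$. It is therefore mixed, and $\nu_{A_N'}\to\mu$. $\square$

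### 3.1. Reducing to saturated models

If $S=0$ we take $Y=0$, so assume $S\ne0$. Call a model **saturated** if its diagonal entries vanish and equality holds throughout (1.1).

It suffices to prove Proposition 3.1 for saturated models. Indeed, replace $B$ by the direct sum of many copies of itself, and adjoin two new indices to each class, not coupled to the old ones. On the new indices let block $(u,v)$ be $b_{uv}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with $b_{uv}\ge0$ chosen to give equality in (1.1). This changes $\mu_B$ by arbitrarily little. A traceless real symmetric matrix is orthogonally similar to one with zero diagonal, so a block diagonal conjugation completes the reduction.

### 3.2. Three lemmas

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. The law of a function on $\mathbb T^d$ is taken under Haar measure. A vector in $\mathbb Z^d$ is primitive if its coordinates have greatest common divisor $1$. A **primitive set** is a finite set $\Lambda=-\Lambda$ of primitive vectors. Two of its elements are proportional only if they agree up to sign.

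The first lemma realizes any law by a polynomial whose coefficients all have the same modulus.

**Lemma 3.2.** *Let $\rho_0$ have mean $0$ and variance $s>0$, and let $\epsilon>0$. For every sufficiently large integer $D$ there are a primitive set $\Lambda$ of size $2D$ and a real trigonometric polynomial $\gamma$ with frequency set $\Lambda$, such that $|\widehat\gamma(a)|=\sqrt{s/(2D)}$ for all $a\in\Lambda$ and the law of $\gamma$ is within $\epsilon$ of $\rho_0$ in $W_2$.*

It gives no control over the phases of the coefficients. The second lemma will let us correct them.

**Lemma 3.3.** *Let $L_1,\dots,L_r\in\mathbb Z^d$ be nonzero and pairwise non-proportional, let $|\omega_1|=\dots=|\omega_r|=1$, and let $\delta>0$. There are a finite product $R$ of finite fields with $|R^\times|\ge(1-\delta)|R|$, an additive character $\psi$ that is nontrivial on each factor, and a homomorphism $\Theta:R^\times\to\mathbb T^d$ with the following property. Each character $\chi_j=e(L_j\cdot\Theta)$ is nontrivial on each factor, and its Gauss sum $g(\chi_j)=\sum_{z\in R^\times}\chi_j(z)\psi(z)$ satisfies*
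$$\big|\,|R|^{-1/2}g(\chi_j)-\omega_j\big|\le\delta .$$

The third is a form of Wilson's cyclotomic method [Wil]. It will supply two packings.

**Lemma 3.4.** *Let $a_1,\dots,a_r\in\mathbb Z^d$ be nonzero and pairwise non-proportional, and let $m,J\ge1$. For every sufficiently large prime $p\equiv1\pmod m$ and any cosets $C_1,\dots,C_r$ of the subgroup of index $m$ in $\mathbb F_p^\times$, there is $h\in\mathbb F_p^d$ such that $a_i\cdot h\in C_i$ for all $i$, and $a\cdot h\ne0$ for all $a\in\mathbb Z^d$ with $0<\|a\|_\infty\le J$.*

The lemmas are proved in Appendices A, B and C.

### 3.3. A sparse matrix of trigonometric polynomials

**Proposition 3.5.** *Let $B$ be a saturated $S$-model and $\epsilon>0$. There are a simple graph $G$ whose $M$ vertices form $k$ classes of equal size at least $1/\epsilon$, a number $c>0$, a primitive set $\Lambda\subset\mathbb Z^d$, and real trigonometric polynomials $f_{xy}$ indexed by the ordered pairs of adjacent vertices, with frequencies in $\Lambda$ and $f_{yx}(t)=f_{xy}(-t)$, such that the following hold.*

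(i) *If $x,y$ are adjacent and have classes $u,v$, then $s_{uv}>0$ and the law of $f_{xy}$ is within $\epsilon$ of $\rho^\circ_{uv}$ in $W_2$.*

(ii) *Put $\Delta=c^2|\Lambda|$. If $s_{uv}>0$, the number of ordered adjacent pairs from class $u$ to class $v$ lies between $(1-\epsilon)\Delta M/k^2$ and $\Delta M/k^2$.*

(iii) *For every $a\in\Lambda$, the Hermitian matrix $F(a)=(\widehat f_{xy}(a))$, with zeros at non-adjacent pairs, satisfies $d_{BL}(\mu_{F(a)/c},\mu_B)\le\epsilon$.*

*Proof.* Let $V=\{1,\dots,K\}$ index $B$, and let $E$ be the set of pairs $\alpha=\{x<y\}$ with $B_\alpha:=B_{xy}\neq0$. If $x,y$ have classes $u,v$, write $s_\alpha=s_{uv}>0$ and $\rho_\alpha^\circ=\rho^\circ_{uv}$.

*Step 1: moduli.* For a large number $T$ put
$$D_\alpha=\Big\lceil \frac{Ts_\alpha}{2B_\alpha^2}\Big\rceil,\qquad B'_\alpha=\operatorname{sgn}(B_\alpha)\sqrt{\frac{Ts_\alpha}{2D_\alpha}} .$$
Then $|B'_\alpha|\le|B_\alpha|$, and the symmetric matrix $B'$ with these entries tends to $B$ as $T\to\infty$. Lemma 3.2 gives polynomials $\gamma_\alpha$, with primitive frequency sets $\Lambda_\alpha$ of size $2D_\alpha$, whose laws are within $\epsilon$ of $\rho_\alpha^\circ$. Every coefficient of $\gamma_\alpha$ has modulus $|B_\alpha'|/\sqrt T$.

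*Step 2: common frequencies.* Let
$$\Lambda=\Big\{\bigotimes_{\alpha\in E}a_\alpha:\ a_\alpha\in\Lambda_\alpha\Big\}\subset\mathbb Z^d .$$
A tensor product of primitive vectors is primitive and determines each factor up to sign. So $\Lambda$ is a primitive set of size $2D$, where $D=\prod_\alpha D_\alpha$. Number the pairs $\pm a_\alpha$ in $\Lambda_\alpha$ from $1$ to $D_\alpha$. For $a\in\Lambda$, let $n_\alpha(a)$ be the number of its factor in position $\alpha$.

Take a prime $\ell$ larger than $K$, $1/\epsilon$ and every $D_\alpha$, and let $H=\mathbb F_\ell^E$. For each $\beta\in E$ choose $m_\beta:V\to\mathbb F_\ell$ that identifies the two ends of $\beta$ and no other pair. Put
$$\sigma_x(a)=\big(n_\beta(a)\,m_\beta(x)\big)_{\beta\in E}\in H .$$
For $\alpha=\{x<y\}$, the difference $\sigma_y(a)-\sigma_x(a)$ determines, and is determined by, the numbers $n_\beta(a)$ with $\beta\ne\alpha$. It therefore takes $D/D_\alpha$ values. Each of its level sets has the form $\{a_\alpha\otimes b:a_\alpha\in\Lambda_\alpha\}$, where $b$ is a tensor product of vectors in the other positions. Fix one such $b$ for each level set, and define $c_\alpha(a_\alpha\otimes b)=\widehat\gamma_\alpha(a_\alpha)$.

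*Step 3: phases.* Let $\Lambda_+$ contain one element of each pair $\pm a$ in $\Lambda$. For $a\in\Lambda_+$ and $\alpha=\{x<y\}\in E$, consider the vector in $(\mathbb Z^d)^V$ equal to $a$ at $x$, to $-a$ at $y$, and to $0$ elsewhere. These vectors are pairwise non-proportional. Apply Lemma 3.3 to them, with a small $\delta$ and with the phases $\omega_{a,\alpha}$ defined by
$$c_\alpha(a)\,\omega_{a,\alpha}=B'_\alpha/\sqrt T.$$
We obtain $R$, $\psi$ and $\Theta=(\Theta_x)_{x\in V}$. Write $\chi_{a,x}=e(a\cdot\Theta_x)$ for $a\in\Lambda$.

*Step 4: the graph.* The vertex set of $G$ is $V\times H\times R$, with classes inherited from $V$. For $\alpha=\{x<y\}\in E$, join $(x,i,z)$ to $(y,j,z')$ when $j-i$ is a value of $\sigma_y-\sigma_x$ and $z-z'\in R^\times$. To this ordered pair attach the polynomial
$$t\longmapsto\sum_{a:\ \sigma_y(a)-\sigma_x(a)=j-i}c_\alpha(a)\;e\Big(a\cdot\big(t+\Theta_x(z-z')-\Theta_y(z-z')\big)\Big).\tag{3.1}$$
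The reversed pair gets the reflected polynomial. Put $c=\sqrt{|R|/T}$.

The map $a_\alpha\mapsto a_\alpha\otimes b$ is injective, so its dual is a surjective homomorphism of tori. The polynomial (3.1) is $\gamma_\alpha$ composed with this homomorphism and a translation. It is thus real and has the law of $\gamma_\alpha$, which proves (i).

There are $|H||R||R^\times|D/D_\alpha$ edges over $\alpha$. We have $1/D_\alpha=2B_\alpha'^2/(Ts_\alpha)$, and saturation gives $\|B_{uv}\|_F^2=Ks_{uv}/k^2$. Hence the number in (ii) equals
$$\frac{|R^\times|}{|R|}\cdot\frac{\|B'_{uv}\|_F^2}{\|B_{uv}\|_F^2}\cdot\frac{\Delta M}{k^2}.$$
This proves (ii) for $T$ large and $\delta$ small.

For (iii) we may assume $a\in\Lambda_+$, because $F(-a)=\overline{F(a)}$. The matrix $F(a)$ only joins vertices with the same value of $i-\sigma_x(a)$. So it is a direct sum of $|H|$ copies of one matrix on $V\times R$. For $\alpha=\{x<y\}$, the $(x,y)$ block of that matrix is $c_\alpha(a)$ times convolution by $\chi=\chi_{a,x}\overline{\chi_{a,y}}$, extended by zero off $R^\times$.

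This convolution multiplies the function $z\mapsto\psi(-\zeta z)$ by $\overline{\chi(\zeta)}\,g(\chi)$ when $\zeta\in R^\times$. It annihilates the function when $\zeta\notin R^\times$, because $\chi$ is nontrivial on each factor of $R$. Thus each unit $\zeta$ contributes the $K\times K$ Hermitian matrix with entries
$$c_\alpha(a)\;g\big(\chi_{a,x}\overline{\chi_{a,y}}\big)\;\overline{\chi_{a,x}(\zeta)}\,\chi_{a,y}(\zeta)\qquad(\alpha=\{x<y\}\in E),$$
and each non-unit contributes zero. A diagonal unitary conjugation removes the last two factors. By Step 3, what remains is within $c\delta|B'_\alpha|$ of $cB'_\alpha$. So (iii) holds for $T$ large and $\delta$ small. $\square$

### 3.4. Proof of Proposition 3.1

We pack edge-disjoint copies of $G$ into a large graph, and give the copies through each vertex mutually orthogonal vectors. This way of making a sparse matrix dense comes from the constructions of Goethals and Seidel [GS] and of Steiner equiangular tight frames [FMT].

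Fix the data of Proposition 3.5. Then fix $J$ so large that the following hold for all adjacent $x,y$.

(J1) If a probability measure on $\mathbb T^d$ has vanishing Fourier coefficients for $0<\|a\|_\infty\le J$, then its image under $f_{xy}$ is within $\epsilon$ of the law of $f_{xy}$ in $W_2$.

(J2) For every $1$-Lipschitz $\varphi$, the Fejér mean of degree $J$ of $\varphi\circ f_{xy}$ is uniformly within $\epsilon$ of $\varphi\circ f_{xy}$.

The first is possible because such measures converge weakly to Haar measure as $J\to\infty$. The second is possible because the functions $\varphi\circ f_{xy}$ have bounded Lipschitz constants. From now on only $N$ and two primes $p,q$ grow.

*Packing the edges.* Order the vertices of $G$, and let $\Pi$ be the group of all class-preserving permutations of them. For $x<y$, let $m_{xy}$ be the number of $\pi\in\Pi$ for which $\{x,y\}$ is an edge of $\pi G$. Let $m=\max m_{xy}$. The group $\Pi$ is transitive on pairs with given classes $u,v$. So (ii) shows that, whenever $s_{uv}>0$,
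$$m_{xy}=(1+O(\epsilon))\,m=(1+O(\epsilon))\,|\Pi|\Delta/M .\tag{3.2}$$

Let $p\equiv1\pmod m$ be a large prime and $C$ the subgroup of index $m$ in $\mathbb F_p^\times$. For each pair $x<y$, assign distinct cosets of $C$ to the $m_{xy}$ permutations just counted. By Lemma 3.4, for each $\pi$ there is $h^\pi\in\mathbb F_p^{V(G)}$ such that $h^\pi_y-h^\pi_x$ lies in the assigned coset for every edge $\{x<y\}$ of $\pi G$.

Call the elements of $V(G)\times\mathbb F_p$ **sites**, with classes inherited from $G$. For $\pi\in\Pi$, $\lambda\in C$ and $b\in\mathbb F_p$, embed $G$ in the set of sites by
$$\iota(x)=\big(\pi x,\ b+\lambda h^\pi_{\pi x}\big).$$
These copies are edge-disjoint. Indeed, if a copy joins $(x,i)$ to $(y,j)$ with $x<y$, then the coset of $j-i$ determines $\pi$, after which $\lambda$ and $b$ are determined. By (3.2), the copies cover a fraction $1-O(\epsilon)$ of the pairs of sites in every block with $s_{uv}>0$. They cover no pair in the other blocks. Each site lies in exactly
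$$r=|\Pi|(p-1)/m=(1+O(\epsilon))\,Mp/\Delta\tag{3.3}$$
copies.

*Packing the frequencies.* By the prime number theorem in arithmetic progressions, for every large $N$ we can choose $p$ as above and then a prime $q\equiv1\pmod{|\Lambda|}$ such that
$$r|\Lambda|<q\le(1+\epsilon)\,r|\Lambda|,\qquad (1-3\epsilon)N\le Mpq\le N.\tag{3.4}$$
The subgroup $C'$ of index $|\Lambda|/2$ in $\mathbb F_q^\times$ has even order, so it contains $-1$. Lemma 3.4 gives $h\in\mathbb F_q^d$ such that the numbers $a\cdot h$, $a\in\Lambda_+$, lie in distinct cosets of $C'$, and $a\cdot h\ne0$ for $0<\|a\|_\infty\le J$.

Let $\tau$ run over a set of representatives of $C'/\{\pm1\}$. There are $(q-1)/|\Lambda|\ge r$ of them, and the numbers $\tau\,a\cdot h$ with $a\in\Lambda$ are all distinct. At each site, assign distinct representatives to the $r$ copies through it. Write $\tau_{\iota,x}$ for the one assigned to $\iota$ at $\iota(x)$.

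*The matrix.* Replace every site by a copy of $\mathbb F_q$. For each copy $\iota$ and each ordered adjacent pair $x,y$, fill the corresponding $q\times q$ cell by
$$Y\big((\iota x,\xi),(\iota y,\eta)\big)=f_{xy}\Big(\frac{(\tau_{\iota,x}\xi-\tau_{\iota,y}\eta)\,h}{q}\Big).$$
Let all other entries be zero. The matrix is well defined by edge-disjointness, and it is real and symmetric. Each class has $Mpq/k\le\lfloor N/k\rfloor$ indices. We place them in the corresponding residue class of $\{1,\dots,N\}$ and pad with zeros.

*The entries.* The entries of a filled cell have the law of $f_{xy}(\zeta h/q)$ with $\zeta$ uniform in $\mathbb F_q$. By (J1) and (i), this law is within $2\epsilon$ of $\rho^\circ_{uv}$. Filled cells make up a fraction $1-O(\epsilon)$ of each block with $s_{uv}>0$, and the other blocks vanish. Since $W_2^2$ is convex under mixtures, (1) follows.

*The eigenvalues.* Let $v_{\iota,x,a}$ be the unit vector supported on the site $\iota(x)$, with values
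$$v_{\iota,x,a}(\xi)=q^{-1/2}\,e\big(\tau_{\iota,x}\,(a\cdot h)\,\xi/q\big).$$
For $a\in\Lambda$ these vectors form an orthonormal family, because their frequencies at any one site are distinct. Expanding $f_{xy}$ gives
$$Y=q\sum_{\iota}\ \sum_{a\in\Lambda}\ \sum_{x,y}\widehat f_{xy}(a)\,v_{\iota,x,a}\,v_{\iota,y,a}^* .\tag{3.5}$$
So $Y$ is unitarily equivalent to a direct sum of matrices $qF(a)$ and a zero matrix. The zero matrix has size $N-Mpr|\Lambda|=O(\epsilon)N$. By (3.3) and (3.4),
$$\frac{(qc)^2}{N}=(1+O(\epsilon))\,\frac{r|\Lambda|c^2}{Mp}=1+O(\epsilon).$$
The second moment of $\mu_B$ is bounded in terms of $S$, so (3) follows from (iii).

*Mixing.* Let $\varphi$ be $1$-Lipschitz. On each filled cell of block $(u,v)$, replace $\varphi\circ f_{xy}-\int\varphi\,d\rho^\circ_{uv}$ by the nonconstant part of the Fejér mean in (J2). On the other entries, replace $\varphi(0)-\int\varphi\,d\rho^\circ_{uv}$ by $0$. Entries in filled cells change by at most $2\epsilon$, and the others by at most $\sqrt{s_{uv}}$. The total change has Frobenius norm $O(\sqrt\epsilon)N$.

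The new matrix has an expansion like (3.5), with $a$ running over $0<\|a\|_\infty\le J$ and with coefficients bounded by $\max\|f_{xy}\|_\infty$. For each fixed such $a$ the vectors $v_{\iota,x,a}$ are orthonormal, because $a\cdot h\ne0$. The operator norm is therefore at most $(2J+1)^dMq\max\|f_{xy}\|_\infty$. This is $o(N)$, since $p\to\infty$. We have proved (2), which completes the proofs of Proposition 3.1 and Theorem 1.5. $\square$

## 4. The Checkerboard Pattern

In this section $s_{uu}=0$ and $s_{uv}=1$ for $u\ne v$. We first relate models to sums of matrices, and then apply known results on such sums.

### 4.1. Reducing to sums of Hermitian matrices

Let $\zeta=e(1/k)$, and let $\Omega$ be the diagonal matrix equal to $\zeta^u$ on class $u$. The diagonal blocks of a model vanish, so
$$\sum_{j=1}^{k}\Omega^jB\,\Omega^{-j}=0.\tag{4.1}$$
This identity is familiar from spectral bounds on the chromatic number [WE]. It has the following converse.

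**Lemma 4.1.** *Suppose Hermitian matrices $X_1,\dots,X_k$ have sum zero and a common spectral measure $\mu$, with $\int x^2d\mu\le1-1/k$. Then $\mu=\mu_B$ for some $S$-model $B$.*

*Proof.* The matrix with blocks $k^{-1}\sum_j\zeta^{j(u-v)}X_j$ is unitarily equivalent to $\bigoplus_jX_j$, and its diagonal blocks vanish. Replace each complex entry by the corresponding real $2\times2$ matrix. This gives a real symmetric matrix with the same spectral measure.

Now take the direct sum over all $k!$ relabelings of the classes. The $k(k-1)$ off-diagonal blocks of the result have equal norms. If they have size $n$, each has squared norm $\frac{n}{k-1}\int x^2d\mu\le n/k$. $\square$

### 4.2. Proof of Theorem 1.8

We use Klyachko's theorem ([Kl]; see also [Fu]). It says that nonincreasing lists $\lambda^{(1)},\dots,\lambda^{(k)}\in\mathbb R^n$ are the spectra of Hermitian matrices with sum zero if and only if their total sum is zero and
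$$\sum_{j=1}^k\sum_{i\in I_j}\lambda_i^{(j)}\le0$$
for every Horn tuple of order $n$. The passage from lists to measures follows Bercovici and Li [BL].

Suppose $\mu$ satisfies the stated conditions, and put $\lambda_i=n\int_{(i-1)/n}^{i/n}q_\mu$. This list has sum zero, and by Jensen's inequality its mean square is at most $1-1/k$. By (1.2) and Klyachko's theorem, it is the common spectrum of $k$ Hermitian matrices with sum zero. Lemma 4.1 puts its empirical measure in $\mathcal M(S)$. Letting $n\to\infty$ gives $\mu\in\mathcal M(S)$.

Conversely, let $(I_1,\dots,I_k)$ be a Horn tuple of order $n$, and let $B$ be a model of size $m$. Replace each element $i$ of each $I_j$ by the elements $m(i-1)+1,\dots,mi$. This stretches the diagram of $\kappa(I_j)$ by a factor $m$ in both directions. Positivity of Littlewood–Richardson coefficients is preserved when all parts are multiplied by $m$, and when all diagrams are transposed. So the result is a Horn tuple of order $mn$.

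Apply Klyachko's theorem with this tuple to (4.1), with $B\otimes I_n$ in place of $B$. This gives (1.2) for $\mu_B$. Also $\mu_B$ has mean zero and second moment at most $1-1/k$. If $\mu_B\to\mu$ weakly, the bound on second moments gives $q_{\mu_B}\to q_\mu$ in $L^1$. So the mean and (1.2) pass to the limit, and the bound on the second moment does so by Fatou's lemma. $\square$

### 4.3. Proof of Corollary 1.9

The $k$ reflections of the plane in the lines at angles $\pi j/k$ have sum zero. Direct sums of their multiples realize every symmetric list of even length. So (1) follows from Lemma 4.1, applied to the lists $(\lambda_i)$ of §4.2 with $n$ even.

For (2) we use the theorem of Kruglyak, Rabanovich and Samoĭlenko [KRS1, KRS2]. The operator $xI$ is a sum of $k$ orthogonal projections on some nonzero Hilbert space if and only if $x\in\Sigma_k$. For rational $x\in\Sigma_k$, the space can be taken finite-dimensional. Since $\Sigma_k=k-\Sigma_k$, we may assume that $\mu$ has mass $r$ at $c(1-r)$ and mass $1-r$ at $-cr$, where $c>0$.

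Suppose $kr\in\Sigma_k$ is rational, and take projection matrices $P_1,\dots,P_k$ with sum $krI$. After passing to the direct sum of the cyclic shifts of this tuple, each $P_j$ has normalized trace $r$. Lemma 4.1 then applies to the matrices $c(P_j-rI)$. The rationals are dense in $\Sigma_k$, so the general case follows by approximating $r$ with the variance held fixed.

Conversely, let models $B$ satisfy $\mu_B\to\mu$, and let $P$ be the spectral projection of $B$ for $(0,\infty)$. Second moments are bounded, so $B-c(P-rI)\to0$ in normalized trace norm. By (4.1), $\sum_j\Omega^jP\Omega^{-j}-krI\to0$ in the same norm. In a tracial ultraproduct we obtain $k$ projections with sum exactly $krI$. Hence $kr\in\Sigma_k$. $\square$

## 5. General Patterns

### 5.1. Proof of Corollary 1.6

If $G_N\to U$, the graphs can be labeled so that they converge to $U$ in cut norm [Lo, Theorem 11.59]. Divide the vertices into $k$ nearly equal intervals, and relabel the intervals as residue classes. The adjacency matrices then have the Bernoulli pattern with means $U_k$. Lemma 2.1 gives $\mu\in\mathcal M(S_k)$.

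Conversely, fix $k$ and take adjacency matrices with that pattern. Theorem 1.5(c) gives rearrangements with limiting measure $\mu$, and these are again adjacency matrices of simple graphs. Since they are mixed, the graphs converge to the step graphon $U_k$. As $U_k\to U$ in $L^1$, it remains to let $k$ grow slowly with $N$. $\square$

### 5.2. Proof of Theorem 1.10

A **measurement** is a finite family of orthogonal projections with sum $I$, and $\operatorname{tr}$ is the normalized trace. We use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [JNVWY] in the following form. From a Turing machine one can compute finite sets $\mathcal X$ and $\mathcal A$, with $|\mathcal X|\ge2$, and a set of *forbidden* pairs $\{(x,a),(y,b)\}$ with $x\ne y$, such that:

- if the machine halts, there are measurements $(E^x_a)_{a\in\mathcal A}$, $x\in\mathcal X$, on a finite-dimensional space with $E_a^xE_b^y=0$ for all forbidden pairs;
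- if it does not halt, then for any measurements on a finite-dimensional space there are $x\neq y$ for which the sum of $\operatorname{tr}(E^x_aE^y_b)$ over the forbidden $(a,b)$ is at least $1/2$.

Here $\mathcal X$ is the disjoint union of the two players' question sets, and the forbidden pairs are the losing answers to questions that are asked. The perfect strategy of [JNVWY] is projective and consistent, which gives the first form. Any measurements define a strategy using a maximally entangled state, which gives the second. Encoding games by orthogonality relations is standard; see [MR].

Put $K=|\mathcal X|$, $m=8|\mathcal A|$ and $k=Km$. Index the classes by $\mathcal X\times\{1,\dots,m\}$. A **labeling** assigns to each class an element of $\mathcal A$ or a star, with at most $|\mathcal A|$ stars for each $x$. Given a labeling and classes $u=(x,l)$, $v=(y,l')$, put $s_{uv}=0$ if $x=y$, or if their labels $a,b$ make $\{(x,a),(y,b)\}$ forbidden. Otherwise put $s_{uv}=1$. Let
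$$\mu=\frac1K\,\delta_{(K-1)/k}+\Big(1-\frac1K\Big)\delta_{-1/k}.$$
We claim that the machine halts if and only if $\mu\in\mathcal M(S)$ for at least one labeling. There are finitely many labelings, so the claim proves the theorem.

Suppose the machine halts. After tensoring with $I_m$, the measurements act on a space of dimension $mn$. For each $x$, cut the range of each $E_a^x$ into as many orthogonal $n$-dimensional subspaces as possible, and label them $a$. The remainders together have dimension divisible by $n$ and less than $|\mathcal A|n$. Cut their sum into $n$-dimensional subspaces labeled with stars.

Let $V_u$ be an isometry from $\mathbb C^n$ onto the subspace of class $u$. Since $\sum_uV_uV_u^*=KI$, the matrix $(V_u^*V_v)$ is $K$ times a projection of normalized trace $1/K$. So $B=k^{-1}\big((V_u^*V_v)-I\big)$ has spectral measure $\mu$. Its blocks vanish where $s_{uv}=0$, and have squared norm at most $n/k^2$ elsewhere. Its real form is therefore an $S$-model.

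Conversely, suppose that $S$-models $B$, with blocks of size $n$, satisfy $\mu_B\to\mu$. Let $P$ be the projection onto eigenvectors for the top $mn$ eigenvalues of $B$. Second moments are bounded, so $kB+I-KP\to0$ in normalized trace norm. Let $Q_u$ be the coordinate projection onto class $u$, and put $Q_x=\sum_lQ_{(x,l)}$. Compressing, we get
$$KQ_xPQ_x-Q_x\to0,\qquad Q_uPQ_v\to0\quad(u\ne v,\ s_{uv}=0).\tag{5.1}$$
These matrices are bounded in operator norm, so (5.1) also holds in normalized Frobenius norm.

The map $T_x=\sqrt K\,Q_xP$ goes from the range of $P$ to the range of $Q_x$, both of dimension $mn$. By (5.1) we have $T_xT_x^*-I\to0$. So the orthogonal factor $O_x$ in its polar decomposition satisfies $O_x-T_x\to0$.

For $u=(x,l)$ put $E_u=O_x^*Q_uO_x$. Let $E_a^x$ be the sum of the $E_{(x,l)}$ labeled $a$, with the starred ones added to one fixed answer. These are measurements on the range of $P$. If $u=(x,l)$ and $v=(y,l')$ carry a forbidden pair of labels, then $T_xT_y^*=KQ_xPQ_y$ and (5.1) give
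$$\operatorname{tr}(E_uE_v)=\frac1{mn}\,\|Q_uO_xO_y^*Q_v\|_F^2\to0.$$
For given $x\ne y$, the terms involving a star contribute at most $2|\mathcal A|/m=1/4$. So eventually every forbidden sum is less than $1/2$, and the machine halts. $\square$

## Appendix A. Proof of Lemma 3.2

We may assume $s=1$. The $W_2$ distance between the laws of two functions is at most their distance in $L^2$, so errors that are small in $L^2$ are harmless.

*Making the frequencies primitive.* The quantile function of $\rho_0$ lies in $L^2(\mathbb T)$ and has mean zero. Approximate it by a real trigonometric polynomial $\gamma_0$ with no constant term. For irrational $\eta$, the function
$$(t,y)\longmapsto\gamma_0\big(t+\eta(y_1+\dots+y_n)\big),\qquad t\in\mathbb T,\ y\in[0,1)^n,$$
has the same law as $\gamma_0$. Its Fourier coefficient at $(j,b_1,\dots,b_n)$ is $\widehat\gamma_0(j)\prod_l\beta_j(b_l)$, where $\beta_j$ is the sequence of Fourier coefficients of $e(j\eta y)$ on $[0,1)$.

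For $j\ne0$, every $\beta_j(b)$ is nonzero and $\sum_b|\beta_j(b)|^2=1$. A frequency with some $b_l=1$ is primitive. So the other frequencies carry squared norm at most
$$\sum_j|\widehat\gamma_0(j)|^2\big(1-|\beta_j(1)|^2\big)^n,$$
which tends to $0$ as $n\to\infty$. Discarding them, truncating and normalizing, we obtain a polynomial
$$\gamma_1(t)=\sum_{i=1}^L\Big(c_i\,e(a_i\cdot t)+\overline{c_i}\,e(-a_i\cdot t)\Big),\qquad t\in\mathbb T^{n+1},$$
whose law is within $\epsilon/2$ of $\rho_0$. Here $L\ge2$, all $c_i\ne0$, $2\sum|c_i|^2=1$, and the $a_i$ are primitive and pairwise non-proportional.

*Equalizing the moduli.* We spread each frequency by a quadratic phase, a classical device in the study of flat polynomials [Ka]. For real $T\ne0$ and $b\in\mathbb Z$, completing the square gives
$$\Big|\int_0^1e(Ty^2/2-by)\,dy\Big|=|T|^{-1/2}\,\Big|\int_{-(b/T)\sqrt{|T|}}^{(1-b/T)\sqrt{|T|}}e(t^2/2)\,dt\Big|.$$
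The complete Fresnel integral has modulus $1$. So for fixed $\delta>0$, this is $(1+o(1))|T|^{-1/2}$ as $|T|\to\infty$, uniformly for $b/T\in[\delta,1-\delta]$. By Parseval's identity, the sequence of moduli is therefore within $o(1)$ in $\ell^2$ of $|T|^{-1/2}$ times the indicator of the integers between $0$ and $T$.

Choose real vectors $h_1,\dots,h_L$ such that $a_i\cdot h_l=0$ exactly when $i=l$. This is possible because the $a_i$ are pairwise non-proportional. Put
$$C_i=\prod_{l\ne i}|a_i\cdot h_l|,\qquad m_l=\frac{XC_l}{|c_l|^2},$$
where $X>0$ is determined by $\prod_lm_l=2DX$. Since $L\ge2$, such an $X$ exists and tends to infinity with $D$. The function
$$\gamma_2(t,y)=\gamma_1\Big(t+\sum_{l=1}^L\frac{m_l\,y_l^2}{2}\,h_l\Big),\qquad y\in[0,1)^L,$$
has the same law as $\gamma_1$.

Up to an error $o(1)$ in $\ell^2$, the term $c_ie(a_i\cdot t)$ has been spread evenly over $(1+o(1))n_i$ frequencies of the form $(a_i,b)$, where
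$$n_i=C_i\prod_{l\ne i}m_l=2D|c_i|^2 .$$
The resulting modulus is $|c_i|/\sqrt{n_i}=(2D)^{-1/2}$ for every $i$, and $\sum_in_i=D$. All frequencies $(a_i,b)$ are primitive.

Add or remove $o(D)$ of them so that exactly $D$ remain. Give each the modulus $(2D)^{-1/2}$ and the phase of its coefficient in $\gamma_2$, choosing any phase if that coefficient is zero. Then add the conjugate terms. The resulting polynomial $\gamma$ satisfies $\|\gamma-\gamma_2\|_{L^2}\to0$ as $D\to\infty$. $\square$

## Appendix B. Proof of Lemma 3.3

Much stronger independence results for Gauss sums are known [RL]. The density statement that we need follows from two classical facts. For a prime $p$, let $\varpi$ be the Teichmüller character of $\mathbb F_p^\times$, and let $v$ be the corresponding valuation, normalized by $v(p)=1$.

- (Stickelberger; [Wa, Proposition 6.13].) For $0<t<p-1$ we have $v(g(\varpi^{-t}))=t/(p-1)$.
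- (Hasse–Davenport; [LN, Theorem 5.14].) Lift a nontrivial multiplicative character and a nontrivial additive character from $\mathbb F_p$ to $\mathbb F_{p^m}$, by the norm and the trace. Then the Gauss sums satisfy $-g_m=(-g)^m$.

Call $(p,\theta)$ *admissible* if $\theta\in(p-1)^{-1}\mathbb Z^d$ and no $L_j\cdot\theta$ is an integer. For such a pair put
$$G_j(p,\theta)=-p^{-1/2}\,g\big(\varpi^{-(p-1)L_j\cdot\theta}\big),$$
a number of modulus $1$. If $n\in\mathbb Z^r$ and $\prod_jG_j(p,\theta)^{n_j}=1$, then squaring and taking valuations gives
$$\Phi_n(\theta):=\sum_jn_j\Big(\{L_j\cdot\theta\}-\frac12\Big)=0,\tag{B.1}$$
where $\{\cdot\}$ is the fractional part.

For each $n\ne0$, some admissible pair violates (B.1). To see this, suppose $n_1\ne0$. By non-proportionality there is $\theta_0\in\mathbb R^d$ with $L_1\cdot\theta_0=0$ and $0<|L_j\cdot\theta_0|<1$ for $j\ne1$. Near $\theta_0$, the first term of $\Phi_n$ jumps across the hyperplane $L_1\cdot\theta=0$, while the other terms are continuous. So $\Phi_n\ne0$ on a nonempty open set on which no $L_j\cdot\theta$ is an integer. This set meets $(p-1)^{-1}\mathbb Z^d$ for large $p$.

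Equation (B.1) is linear in $n$. Hence there are finitely many admissible pairs $(p_i,\theta_i)$, $1\le i\le\ell$, for which it has no common nonzero integer solution. No nontrivial character of the torus $(S^1)^r$ is then trivial on all the points $G(p_i,\theta_i)$, so these points generate a dense subgroup.

A closed subsemigroup of a compact group is a subgroup. So the products $\prod_iG(p_i,\theta_i)^{m_i}$ remain dense when all $m_i$ are required to exceed any given bound. Choose such $m_i$ so that the product is within $\delta$ of $(-1)^\ell(\omega_1,\dots,\omega_r)$ in each coordinate, and so that $\prod_i(1-p_i^{-m_i})\ge1-\delta$.

Let $R=\prod_i\mathbb F_{p_i^{m_i}}$, and let $\psi$ be the product of the lifted additive characters. Define the $l$-th coordinate of $\Theta$ by
$$e\big(\Theta(z)_l\big)=\prod_i\varpi_i(\operatorname{Norm}z_i)^{-(p_i-1)\theta_{i,l}}.$$
Each $\chi_j$ is nontrivial on each factor, by admissibility and the surjectivity of the norm. Gauss sums multiply over the factors, so the Hasse–Davenport relation gives
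$$|R|^{-1/2}g(\chi_j)=(-1)^\ell\prod_iG_j(p_i,\theta_i)^{m_i}.$$
This is within $\delta$ of $\omega_j$. $\square$

## Appendix C. Proof of Lemma 3.4

Pick $c_i\in C_i$, and extend all multiplicative characters by $\chi(0)=0$. The number of $h$ with $a_i\cdot h\in C_i$ for all $i$ is
$$m^{-r}\sum_{\chi_1^m=\dots=\chi_r^m=1}\ \prod_i\overline{\chi_i(c_i)}\ \sum_{h\in\mathbb F_p^d}\ \prod_i\chi_i(a_i\cdot h).$$
The term with all characters trivial contributes $m^{-r}p^d+O(p^{d-1})$.

For any other term, fix $b\in\mathbb Z^d$ with all $a_i\cdot b\ne0$, and write the inner sum as
$$\frac1p\sum_h\ \sum_{\lambda\in\mathbb F_p}\ \prod_i\chi_i(a_i\cdot h+\lambda\,a_i\cdot b).$$
For large $p$, the numbers $a_i\cdot b$ and the vectors $(a_j\cdot b)a_i-(a_i\cdot b)a_j$ with $i\ne j$ are nonzero modulo $p$. So for all but $O(p^{d-1})$ values of $h$, the $r$ linear polynomials in $\lambda$ have distinct roots. For these $h$, Weil's bound [LN, Theorem 5.41] shows that the sum over $\lambda$ has modulus at most $r\sqrt p$. The term is therefore $O(p^{d-1/2})$.

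Thus there are $(m^{-r}+o(1))p^d$ solutions. The conditions $a\cdot h\ne0$ for $0<\|a\|_\infty\le J$ exclude only $O(p^{d-1})$ of them. $\square$
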